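# Dimension-Free Policy Optimization in RLHF: Efficient Exploration under Transfer Error Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Du et al. (2024) proved that policy optimization can explore an unknown MDP and learn from human comparisons even when its features misspecify the dynamics. Their loss is governed by a transfer error, measured along an optimal policy. For feature dimension $d$ and accuracy $\varepsilon$, their sample bound scales as $d^9\varepsilon^{-18}$, and their query bound as $d^7\varepsilon^{-12}$ times a factor exponential in the horizon.

We show that the dimension can be removed in this misspecified setting. Our polynomial-time algorithm uses $\tilde O(\min\{d\varepsilon^{-2},\varepsilon^{-4}\})$ samples and queries, up to factors polynomial in the horizon, the number of actions and the parameter norm. This dependence on $(d,\varepsilon)$ is optimal. We assume no structure on the transitions and no baseline policy. The output competes with every policy up to that policy's transfer error, which we measure uniformly over bounded next-state targets.

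## 1. Introduction

In Reinforcement Learning from Human Feedback (RLHF), an agent learns from comparisons of trajectories in place of numerical rewards. Du et al. (2024) analyzed policy optimization in this model when the agent must also explore. Their main theorem (Theorem 4.2 there) does not require a linear MDP. It requires the best linear fit of the critic to predict well on the states of one good policy, and the fit may be poor elsewhere.

Their bounds are polynomial in the feature dimension. The same is true of the other exploration guarantees under transfer error that we know, with $d$ possibly replaced by an information gain or an eluder dimension. The reason is that an elliptical bonus rewards every unfamiliar feature direction. When the transitions are structured everywhere, that structure can limit how much there is to explore. Transfer error provides no such limit: away from the good policy there may be exponentially many reachable regions, each with its own features.

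We show that the agent can ignore most of these directions without knowing where the good policy goes. It regresses the next step's feature covariance on the current features. From this regression it forms an operator, the *envelope*, whose trace is bounded independently of $d$. It then explores only the directions to which the envelope gives weight.

Our contributions are as follows.

- We give an algorithm, ENV-RLHF, with dimension-free sample and query bounds in every MDP with a linear reward. Its leading bias term has the same order as that of Du et al.
- We remove their baseline coverage assumption and their exponential dependence on the horizon. We also reduce their exponents of $1/\varepsilon$ from 18 and 12 to 2 for fixed $d$, and to 4 uniformly in $d$.
- We prove a lower bound matching the joint dependence on $d$ and $\varepsilon$, for both samples and queries.
- We obtain a guarantee for their neural reward class that does not depend on the network width.

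## 2. Related Work

Transfer error is due to Agarwal et al. (2021). PC-PG (Agarwal et al., 2020), on which Du et al. build, combines it with policy covers and elliptical bonuses, and treats kernels through the information gain. With observed rewards, COPOE (Zanette et al., 2021) needs $\tilde O(d^3(1-\gamma)^{-13}\varepsilon^{-3})$ samples. Li et al. (2023) handle classes of bounded eluder dimension.

For preference feedback, Wang et al. (2023) reduce RLHF to reward-based RL by comparing against a fixed reference, as we do. Wu and Sun (2024) treat linear MDPs. Pavlovic et al. (2026) treat kernel MDPs, at rates that depend on eigenvalue decay. These last two works assume well-specified transitions. They compare complete episodes, which is more restrictive feedback than that of Du et al. and of this paper.

The closest work in aim is Golowich et al. (2024), who learn $\ell_1$-bounded linear MDPs efficiently with sample complexity polylogarithmic in $d$. Xie et al. (2023) replace dimension by coverability under Bellman completeness. Both need structure on the whole MDP, which fails in Example 4.3.

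We use several existing ideas: policy search by dynamic programming (Bagnell et al., 2003), layerwise covers with a truncated comparator (Mhammedi et al., 2023; Golowich et al., 2024), conditional mean embeddings (Grünewälder et al., 2012), and the Gaussian proof of the little Grothendieck theorem (see Pisier, 2012). The lower bound adapts arguments of Abe and Long (1999) and Auer et al. (2002). The new ingredients are the envelope bonus and its analysis under misspecification (Lemmas A.3–A.5 and A.7).

## 3. Formulation

We use the model of Du et al. The MDP is $(\mathcal S,\mathcal A,r,P,\gamma,s_{\rm init})$, with unknown transitions $P$ and unobserved reward $r\in[0,1]$. Write $A=|\mathcal A|\ge2$ and $H=1/(1-\gamma)$, and let $V^\pi$ be the discounted value of $\pi$ from $s_{\rm init}$. Policies are Markov and may depend on the step.

The agent may restart at $s_{\rm init}$ and nowhere else. A *sample* is one transition. A *query* presents two observed trajectories $\tau,\tau'$ and returns 1 with probability
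$$\sigma\Big(\sum_{x\in\tau}r(x)-\sum_{x\in\tau'}r(x)\Big),\qquad \sigma(z)=\frac1{1+e^{-z}},$$
where $x=(s,a)$. In Du et al., a queried trajectory may begin at a pair drawn from a policy cover and has geometric length. We query only the shortest such trajectories, which consist of one pair.

**Notation.** Let $d_h^\pi$ be the law of $s_h$ under $\pi$. For a state measure $\nu$, the measure $\nu\circ\pi$ appends an action drawn from $\pi$ at the relevant step. For a state-action measure $q$, let $qP$ be its next-state measure. The total mass of a measure $q$ is $|q|$. We put $Pf(x)=\mathbb E[f(s')\mid x]$ and let $\mathcal F$ be the set of measurable $f:\mathcal S\to[-1,1]$. We write $\|g\|_\rho$ for the $L^2(\rho)$ norm, $\|g\|_{\pi,h}$ for this norm under $d_h^\pi\circ\mathrm{Unif}$, and $\|u\|_\Gamma^2=u^\top\Gamma u$.

### 3.1 Linear Function Approximation

A known feature map $\phi$, with $\|\phi(x)\|\le1$, takes values in a separable Hilbert space of dimension $d\le\infty$. We use matrix notation in either case. Fix a radius $W\ge1$.

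**Assumption 3.1 (Linear Reward).** We have $r=\phi^\top\mu^*$ for some $\|\mu^*\|\le W$.

This is our only assumption on the MDP.

## 4. Dimension-Free PO-RLHF with Linear Function Approximation

### 4.1 Algorithm ENV-RLHF

A *step-$h$ cover* is a distribution $\nu\circ\mathrm{Unif}$, where $\nu$ is the law of $s_h$ under a finite mixture of policies. The algorithm builds covers $\rho_h=\nu_h\circ\mathrm{Unif}$ for $h<L$, and then learns from comparisons. Every batch of data is fresh. The parameters are set in Appendix A.1.

**Policy Search.** Given $n$ pairs $(x_i,y_i)$, the routine Fit minimizes $\sum_i(\phi(x_i)^\top\theta-y_i)^2$ over $\|\theta\|\le W$.

For a bonus $b:\mathcal S\to\{0,1\}$, the routine Search$(h,b)$ proceeds through $k=h-1,\dots,0$. It draws $n$ episodes with $x_k\sim\rho_k$ that continue with the rules already chosen for later steps. It applies Fit to the pairs $(x_k,b(s_h))$, and makes the rule at step $k$ greedy for the fitted function.

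**Envelope.** Draw $n$ pairs $x_i\sim\rho_{h-1}$, their next states $s_i'$, and uniform actions $a_i'$. Put $\phi_i=\phi(x_i)$, $\phi_i'=\phi(s_i',a_i')$ and $\hat\Sigma=\frac1n\sum_i\phi_i\phi_i^\top$. Define
$$\hat\Gamma_\lambda=\frac1{n^2}\sum_{i,l}\big[\phi_i^\top(\hat\Sigma+\lambda I)^{-2}\phi_l\big]\,\big[\phi_i'^\top\phi_l'\big]\;\phi_i'\phi_l'^\top. \tag{1}$$
The envelope $\Gamma_h$ is $\hat\Gamma_\lambda$ for the smallest $\lambda\in\{\kappa,2\kappa,4\kappa,\dots\}$ with $\operatorname{tr}\hat\Gamma_\lambda\le256W^2$. Such a $\lambda$ exists because $\operatorname{tr}\hat\Gamma_\lambda\le\lambda^{-2}$.

**Algorithm 1 (Exploration).** Set $\nu_0=\delta_{s_{\rm init}}$, $\omega_0=\rho_0$ and $\nu_1=\omega_0P$. For $h=1,\dots,L-2$:

1. Compute $\Gamma_h$ and start an empty list $\Pi_h$.
2. For each $j=1,\dots,J$, set $U=I$ and repeat:
   - Let $\mathcal K=\{s:\|U\phi(s,a)\|_{\Gamma_h}\le\beta\text{ for all }a\}$.
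   - Compute $\pi'=\text{Search}(h,\mathbf 1_{\mathcal K^c})$ and draw $n$ states from $d_h^{\pi'}$.
   - If fewer than $np_j/16$ of them lie outside $\mathcal K$, record $(U_{h,j},\mathcal K_{h,j})=(U,\mathcal K)$ and stop repeating.
   - Otherwise append $\pi'$ to $\Pi_h$. Let $\hat C$ be the average of $\phi(s,a)\phi(s,a)^\top$ over the sampled $s\notin\mathcal K$, where $a$ is the first action that violates the inequality. Replace $U$ by $(U^{-1}+\hat C)^{-1}$.
3. Set $\omega_h=\frac12\rho_h+\frac1{2|\Pi_h|}\sum_{\pi'\in\Pi_h}d_h^{\pi'}\circ\mathrm{Unif}$, or $\omega_h=\rho_h$ if $\Pi_h$ is empty. Set $\nu_{h+1}=\omega_hP$.

**Human Feedback Collection.** Fix any pair $x_\circ=(s_{\rm init},a_\circ)$. Comparisons with $x_\circ$ identify $\bar r=r-r(x_\circ)$, which ranks policies as $r$ does.

**Algorithm 2 (Learning from Comparisons).** For $h=L-1,\dots,0$, use episodes that draw $x_h\sim\rho_h$ and then follow $\hat\pi_{h+1},\dots,\hat\pi_{L-1}$:

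1. In each of $M$ episodes, choose $k$ uniformly from $\{h,\dots,L-1\}$ and query $x_k$ against $x_\circ$.
2. Compute the maximum likelihood estimate $\hat\mu$ over $\|\mu\|\le W$. Let $\hat r_h$ be $(\phi-\phi(x_\circ))^\top\hat\mu$, clipped to $[-1,1]$.
3. On $n$ further episodes, apply Fit to $\big(x_h,\ H^{-1}\sum_{h<k<L}\gamma^{k-h-1}\hat r_h(x_k)\big)$ to obtain $\hat\theta_h$.
4. Let $\hat\pi_h$ be greedy for $\hat r_h+\gamma H\phi^\top\hat\theta_h$.

Return $\hat\pi$, which acts arbitrarily from step $L$ on.

**Computational Efficiency.** The algorithm uses linear algebra and two convex programs over a ball, which we treat as solved exactly. Each computation needs only inner products of observed features. The running time is therefore polynomial in the number of samples, even when $d=\infty$.

### 4.2 Theoretical Guarantee of Algorithm ENV-RLHF

Let $\Theta(\rho,f)$ be the set of minimizers of $\|\phi^\top\theta-Pf\|_\rho$ over $\|\theta\|\le W$. It is nonempty, convex and weakly compact.

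**Definition 4.1 (Transfer Error).** For a policy $\pi$, let
$$\zeta_h(\pi)=\sup_{\rho,\ f\in\mathcal F}\ \min_{\theta\in\Theta(\rho,f)}\|\phi^\top\theta-Pf\|_{\pi,h},\qquad
\varepsilon_{\rm bias}(\pi)=H^4(1-\gamma)\sum_{h\ge0}\gamma^h\zeta_h(\pi)^2,$$
where $\rho$ ranges over step-$h$ covers.

The factor $H^4$ puts this quantity on the scale of Du et al. Their targets have the form $r+\gamma PV$ with $V$ of order $H^2$, and their radius is about $2H^2$. Their normalization thus corresponds to constant $W$. If every $Pf$ is linear with norm at most $W$, then $\varepsilon_{\rm bias}=0$ for all policies.

**Theorem 4.2.** Let Assumption 3.1 hold and let $\varepsilon,\delta\in(0,1)$. With probability at least $1-\delta$, the output of ENV-RLHF satisfies, simultaneously for all policies $\pi$,
$$V^\pi-V^{\hat\pi}\le\varepsilon+\frac{6\sqrt{A\,\varepsilon_{\rm bias}(\pi)}}{1-\gamma}+cA^7W^4(1-\gamma)^2\,\varepsilon_{\rm bias}(\pi),$$
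where $c$ is an absolute constant. The algorithm uses
$$\tilde O\Big(C_{A,W}\min\Big\{\frac{dH^9}{\varepsilon^2},\frac{H^{15}}{\varepsilon^4}\Big\}\Big)\text{ samples}\quad\text{and}\quad
\tilde O\Big(C_{A,W}\min\Big\{\frac{dH^5}{\varepsilon^2},\frac{H^{9}}{\varepsilon^4}\Big\}\Big)\text{ queries}.$$
Here $C_{A,W}$ is polynomial in $A$ and $W$, and $\tilde O$ hides only logarithms of $A,W,H,1/\varepsilon,1/\delta$.

**Remark.** The comparison with Du et al. has three qualifications.

- Their transfer error concerns the targets generated by their own algorithm. Ours is defined step by step and is uniform over targets, so their assumption does not imply ours. Targets built from the true reward alone would not suffice. In a binary tree of depth $k$ with one-hot features and one rewarding leaf, every $Q^\pi$ is linear with norm $O(\sqrt k)$, yet finding the leaf takes $\Omega(2^k)$ episodes.
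- Their sample bound is logarithmic in $A$. Theorem 4.4 shows that a dimension-free bound must grow at least linearly in $A$. Our polynomial is large and unoptimized: the proof gives $C_{A,W}=A^{46}W^{36}$.
- Our last bias term has no counterpart in their bound, and their leading constant is 2. The extra term is of lower order as $\varepsilon_{\rm bias}\to0$. The bound is trivial for $\varepsilon_{\rm bias}>1/A$, so when $H^3\ge cA^6W^4$ the term can be dropped by changing 6 to 7.

*Proof Sketch.* A suitable ridge regression is a bounded linear map from bounded next-state functions to parameters. By the little Grothendieck theorem, its restriction to quadratic functions of the next features is Hilbert–Schmidt. This gives an envelope with trace $O(W^2)$. Each accepted policy lowers $\operatorname{tr}(\Gamma_hU)$ by a fixed amount, so the cover contains few policies.

It remains to show that the cover suffices. Consider the part of a comparator's distribution whose density relative to the cover exceeds $t$. It descends from a part that already had high density one step earlier, so the envelope controls its features. On $\mathcal K$, its mean feature vector is then nearly reproduced by the cover. Outside $\mathcal K$, the comparator has little mass, since otherwise Search would have found another policy to add. As a result, one step raises the threshold $t$ by a factor $3A$ and lowers the mass above the threshold by the same factor. After a small truncation, the density has a bounded second moment at every step, and regression errors transfer by Cauchy–Schwarz. ∎

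### 4.3 Insight into the Role of the Dimension

Table 1 compares the guarantees under transfer error. In Du et al., $c_{\rm base}$ measures baseline coverage and $c_{\rm MLE}^{-1}\ge e^{2H}$. The factor $c_{\rm MLE}^{-1}$ disappears here because we query short trajectories.

| | Samples | Queries |
|---|---|---|
| PG-RLHF (Du et al.) | $d^9H^{37}\varepsilon^{-18}c_{\rm base}^{-3}+H\cdot\text{queries}$ | $d^7H^{22}\varepsilon^{-12}c_{\rm base}^{-2}c_{\rm MLE}^{-2}$ |
| COPOE | $d^3H^{13}\varepsilon^{-3}$ | observes rewards |
| ENV-RLHF | $\min\{dH^9\varepsilon^{-2},H^{15}\varepsilon^{-4}\}$ | $\min\{dH^5\varepsilon^{-2},H^9\varepsilon^{-4}\}$ |
| Lower bound ($H=2$) | $\min\{d\varepsilon^{-2},\varepsilon^{-4}\}$ | $\min\{d\varepsilon^{-2},\varepsilon^{-4}\}$ |

*Table 1. Bounds for constant $A$ and $W$, up to logarithms.*

The next example shows that zero transfer error implies neither linear value functions nor coverability.

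**Example 4.3.** Take two actions and a chain $u_0=s_{\rm init},u_1,\dots,u_k$. At $u_i$ with $i<k$, one action advances and the other enters the root of a binary tree of depth $k$. In the tree, the action selects a child, and all leaves lead to $u_k$. The state $u_k$ is absorbing with reward 1, and all other rewards are 0.

Each tree state carries a fresh random sign $\varsigma$ that does not affect transitions. With orthonormal vectors $e_{\cdot,\cdot}$, let $\phi(u_i,a)=e_{u_i,a}$ and $\phi((v,\varsigma),a)=\varsigma e_{v,a}$.

Under every cover the sign is independent of $(v,a)$. So one least-squares fit of $Pf$ is exact on the chain and zero on the tree. Its norm is at most $W=\sqrt{2k+2}$. The optimal policy stays on the chain, and hence $\varepsilon_{\rm bias}(\pi^*)=0$.

However, every $Q^\pi$ equals $\gamma H$ at a leaf for both signs, so every linear function misses it by at least $\gamma H$ somewhere. Each of the $2^k$ leaves can be reached with certainty at step $k+1$, so both the coverability coefficient and $d$ are at least $2^k$. For $k=\lceil H\rceil$, Theorem 4.2 is polynomial in $H$, while the earlier bounds in Table 1 are exponential.

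**Theorem 4.4.** Let $\gamma=1/2$, $W=4$, $d\ge A+4$ and $\varepsilon\le1/128$. Suppose an algorithm returns an $\varepsilon$-optimal policy with probability at least $7/8$ whenever Assumption 3.1 holds and $\varepsilon_{\rm bias}(\pi^*)=0$. Then its worst-case number of samples and its worst-case number of queries are each $\Omega(\min\{d\varepsilon^{-2},A\varepsilon^{-4}\})$.

## 5. Dimension-Free PO-RLHF with Neural Function Approximation

The neural reward class of Du et al. consists of the functions
$$r(x)=h_0(x)+\int\mathbf 1\{\phi(x)^\top w>0\}\,\phi(x)^\top v(w)\,dp(w),\qquad\|v(w)\|_\infty\le R/\sqrt d .$$
Here $\phi(x)\in\mathbb R^d$, $h_0$ is the known network at initialization, and $p$ is the initialization law. Their bound contains a factor exponential in the square root of the width.

Let $\psi(x)\in L^2(p;\mathbb R^d)$ be the map $w\mapsto\mathbf 1\{\phi(x)^\top w>0\}\phi(x)$, and put $\Psi=2^{-1/2}\big(h_0/(R+1),\psi\big)$.

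**Corollary 5.1.** For this reward class, Theorem 4.2 holds with features $\Psi$, any $W\ge2(R+1)$, and transfer error measured for $\Psi$. Its $\varepsilon^{-4}$ bounds depend on neither the width nor the input dimension.

*Proof.* We have $\|\psi\|\le1$ and $\|v\|\le R$. Since $r\in[0,1]$, it follows that $|h_0|\le R+1$ and $\|\Psi\|\le1$. Finally, $r=\Psi^\top\sqrt2(R+1,v)$, and this parameter has norm at most $2(R+1)$. ∎

This algorithm evaluates the tangent kernel and does not train a finite network.

## 6. Conclusion

Policy optimization from human comparisons can tolerate misspecified dynamics without paying for the feature dimension, and its optimal rate in $(d,\varepsilon)$ is $\min\{d\varepsilon^{-2},\varepsilon^{-4}\}$ up to logarithms. The optimal powers of $A$, $W$ and $H$ remain open, as does the necessity of the lower-order bias term.

## References

- Abe, N. and Long, P. Associative reinforcement learning using linear probabilistic concepts. ICML, 1999.
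- Agarwal, A., Henaff, M., Kakade, S., and Sun, W. PC-PG: Policy cover directed exploration for provable policy gradient learning. NeurIPS, 2020.
- Agarwal, A., Kakade, S., Lee, J., and Mahajan, G. On the theory of policy gradient methods. JMLR, 2021.
- Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.
- Bagnell, J. A., Kakade, S., Ng, A., and Schneider, J. Policy search by dynamic programming. NeurIPS, 2003.
- Du, Y., Winnicki, A., Dalal, G., Mannor, S., and Srikant, R. Exploration-driven policy optimization in RLHF. ICML, 2024. arXiv:2402.10342.
- Golowich, N., Moitra, A., and Rohatgi, D. Exploring and learning in sparse linear MDPs without computationally intractable oracles. STOC, 2024.
- Grünewälder, S., Lever, G., Baldassarre, L., Pontil, M., and Gretton, A. Modelling transition dynamics in MDPs with RKHS embeddings. ICML, 2012.
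- Li, Y., Wang, Y., Cheng, Y., and Yang, L. Low-switching policy gradient with exploration via online sensitivity sampling. ICML, 2023.
- Mhammedi, Z., Block, A., Foster, D., and Rakhlin, A. Efficient model-free exploration in low-rank MDPs. NeurIPS, 2023.
- Pavlovic, N., Vakili, S., and Zhao, Q. Learning kernel-based MDPs from episodic preferential feedback. arXiv:2605.23650, 2026.
- Pinelis, I. Optimum bounds for the distributions of martingales in Banach spaces. Ann. Probab., 1994.
- Pisier, G. Grothendieck's theorem, past and present. Bull. AMS, 2012.
- Shalev-Shwartz, S. and Ben-David, S. *Understanding Machine Learning*. Cambridge University Press, 2014.
- Wang, Y., Liu, Q., and Jin, C. Is RLHF more difficult than standard RL? NeurIPS, 2023.
- Wu, R. and Sun, W. Making RL with preference-based feedback efficient via randomization. ICLR, 2024.
- Xie, T., Foster, D., Bai, Y., Jiang, N., and Kakade, S. The role of coverage in online reinforcement learning. ICLR, 2023.
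- Zanette, A., Cheng, C.-A., and Agarwal, A. Cautiously optimistic policy optimization and exploration with linear function approximation. COLT, 2021.

## Appendix A. Proofs for Algorithm ENV-RLHF

### A.1 Parameters

Set
$$B=3A,\quad L=\lceil H\log(4H/\varepsilon)\rceil,\quad J=\lceil\log_B(4H^2/\varepsilon)\rceil,$$
$$\eta=\frac1{6BW},\quad\beta=\frac{\eta^3}{B^2},\quad N=\Big\lceil\frac{512W^2}{\beta^2}\Big\rceil .$$
For every integer $j$, let $p_j=B^{-j}$ and $t_j=128NJB^{j+2}$. Further set
$$\chi=4JBt_0,\quad\varepsilon_0=\frac{\varepsilon}{120B^2W^2H^3},\quad\kappa=\frac{\varepsilon_0^2}{25A\chi W^2},\quad\varepsilon_r=\frac{\varepsilon}{16HL\sqrt{A\chi}},$$
$$\iota=\log\frac{16JNL^2}\delta,\quad D=\min\{d,1/\kappa\},\quad n=\Big\lceil512\,\iota\Big(\frac D\kappa+\frac{N^2}{p_J}\Big)\Big\rceil .$$
The number $M$ is chosen in Lemma A.2.

By Lemma A.5, the algorithm always draws at most $4JNL^2$ batches. Given the past, each batch satisfies the relevant estimates of Lemma A.1, A.2, A.4 or A.5 except with probability $4e^{-\iota}$. So all of them hold with probability at least $1-\delta$. We call this the *good event*. It does not depend on the comparator policy.

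For $\theta\in\Theta(\rho,f)$, the function $\phi^\top\theta$ is the $L^2(\rho)$ projection of $Pf$ onto a closed convex set containing 0. In particular, the map $Pf\mapsto\phi^\top\theta$ is nonexpansive and does not increase norms.

### A.2 Critic Fitting and Human Feedback

**Lemma A.1 (Critic).** Let $(x_i,y_i)_{i\le n}$ be i.i.d. with $x_i\sim\rho$, $|y_i|\le1$ and $\mathbb E[y_i\mid x_i]=Pf(x_i)$. With probability at least $1-4e^{-\iota}$, the output $\hat\theta$ of Fit satisfies $\|\phi^\top(\hat\theta-\theta)\|_\rho\le4W\sqrt\kappa$ for all $\theta\in\Theta(\rho,f)$.

*Proof.* All such $\theta$ define the same element of $L^2(\rho)$, so fix one. Put $v=\hat\theta-\theta$ and $\Lambda=\mathbb E_\rho\phi\phi^\top+\kappa I$. Let $Z$ be the average of $\phi_i(y_i-\phi_i^\top\theta)$ minus its expectation. The first-order conditions for $\hat\theta$ and $\theta$ give $v^\top\hat\Sigma v\le Z^\top v$. The residuals are at most $2W$ in absolute value and $\|v\|\le2W$, so Lemma C.2 gives
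$$\tfrac12\|v\|_\Lambda^2\le v^\top\hat\Sigma v+\kappa\|v\|^2\le W\sqrt\kappa\,\|v\|_\Lambda+4\kappa W^2 .$$
Hence $\|v\|_\Lambda\le4W\sqrt\kappa$. ∎

**Lemma A.2 (Reward).** There is $M=\tilde O(\min\{d\varepsilon_r^{-2},W^2\varepsilon_r^{-4}\})$ with the following property. If the $M$ queried pairs are i.i.d. from any law $\varrho$, then $\|\hat r-\bar r\|_\varrho\le\varepsilon_r$ with probability at least $1-4e^{-\iota}$.

*Proof.* Put $z_\mu=(\phi-\phi(x_\circ))^\top\mu$. We have $|\bar r|\le1$, and $\sigma'\ge1/6$ on $[-1,1]$. Therefore $|\hat r-\bar r|\le6|\sigma(z_{\hat\mu})-\sigma(\bar r)|$. We bound the mean square of the right side in two ways.

The logistic loss is 1-Lipschitz in $z_\mu$ and at most $1+2W$. By Lemma C.3 and Hoeffding's inequality at $\mu^*$, the excess risk of $\hat\mu$ is $O(W\sqrt{\iota/M})$ except with probability $2e^{-\iota}$. The excess risk is an expected KL divergence, so Pinsker's inequality gives $\|\hat r-\bar r\|_\varrho^2=O(W\sqrt{\iota/M})$.

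If $d<\infty$, take a $1/M$-net of the ball with at most $(3WM)^d$ points. Let $1-\mathsf h(\mu)$ be the expected Hellinger affinity between the answer laws under $\mu$ and $\mu^*$. The square root of their likelihood ratio has expectation at most $e^{-M\mathsf h(\mu)}$. By Markov's inequality, except with probability $e^{-\iota}$, it is at most $(3WM)^de^{\iota-M\mathsf h(\mu)}$ throughout the net.

At the net point $\mu'$ nearest to $\hat\mu$, this square root is at least $e^{-1}$. Thus $M\mathsf h(\mu')\le1+\iota+d\log(3WM)$. Also $\|\sigma(z_{\mu'})-\sigma(\bar r)\|_\varrho^2\le2\mathsf h(\mu')$ and $|z_{\mu'}-z_{\hat\mu}|\le2/M$. Hence $\|\hat r-\bar r\|_\varrho^2=O((d\log(3WM)+\iota)/M)$.

Choose $M$ according to the better of the two bounds. ∎

### A.3 The Envelope

Transfer error concerns a constrained fit, which is nonlinear in its target. We first replace it by a linear map.

**Lemma A.3 (Linearization).** Let $\rho$ be a step-$h$ cover and $\Sigma=\mathbb E_\rho\phi\phi^\top$. There is $\lambda_*\ge\kappa$ such that $Rf=(\Sigma+\lambda_*I)^{-1}\mathbb E_\rho[\phi\,Pf]$ has the following properties. For every $f\in\mathcal F$ we have $\|Rf\|\le3W$. For every $f\in\mathcal F$ and every $\pi$ there is a decomposition
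$$Pf-\phi^\top Rf=g_1+g_2,\qquad\|g_1\|_\rho\le W\sqrt\kappa,\quad\|g_2\|_{\pi,h}\le9\zeta_h(\pi).$$

*Proof.* Let $G(\lambda)=\sup_{f\in\mathcal F}\|(\Sigma+\lambda I)^{-1}\mathbb E_\rho[\phi Pf]\|$. Then $G(\lambda)\le1/\lambda$. For $\lambda\le\lambda'$ we have $G(\lambda')\le G(\lambda)\le(\lambda'/\lambda)G(\lambda')$, so $G$ is continuous. Let $\lambda_*$ be the least $\lambda\ge\kappa$ with $G(\lambda)\le3W$.

Write $\zeta=\zeta_h(\pi)$ and $\operatorname{err}(f)=\|Pf-\phi^\top Rf\|_{\pi,h}$, which is a seminorm. We claim that
$$f\in\mathcal F,\quad\|Rf\|\ge W\quad\Longrightarrow\quad\operatorname{err}(f)\le3\zeta. \tag{2}$$
Let $a=W/\|Rf\|\in[1/3,1]$. The vector $R(af)$ has norm $W$ and uniquely minimizes $\|\phi^\top\theta-P(af)\|_\rho^2+\lambda_*\|\theta\|^2$. It is therefore the only element of $\Theta(\rho,af)$. So $\operatorname{err}(af)\le\zeta$, which proves (2).

*Case $\lambda_*>\kappa$.* Here $G(\lambda_*)=3W$, so some $f_0\in\mathcal F$ has $\|Rf_0\|\ge2W$. Given $f\in\mathcal F$, one of $f_\pm=(f_0\pm f)/2$ has $\|Rf_\pm\|\ge W$. For that sign, (2) gives $\operatorname{err}(f)\le2\operatorname{err}(f_\pm)+\operatorname{err}(f_0)\le9\zeta$. Take $g_1=0$.

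*Case $\lambda_*=\kappa$.* By (2) we may assume $\|Rf\|<W$. Choose $\theta\in\Theta(\rho,f)$ such that $g_2=Pf-\phi^\top\theta$ has $\|g_2\|_{\pi,h}\le\zeta$. Let $g_1=\phi^\top(\theta-Rf)$. The projection inequality, followed by the optimality of the ridge solution, gives
$$\|g_1\|_\rho^2\le\|\phi^\top Rf-Pf\|_\rho^2-\|\phi^\top\theta-Pf\|_\rho^2\le\kappa W^2 .\qquad∎$$

**Lemma A.4 (Envelope).** Let $f_u(s)=\frac1A\sum_a(u^\top\phi(s,a))^2$. With probability at least $1-4e^{-\iota}$, for every $u$ and every $\pi$ there is a decomposition $Pf_u=\phi^\top w+g_1+g_2$ with
$$\|w\|\le\|u\|\,\|u\|_{\Gamma_h},\qquad\|g_1\|_{\rho_{h-1}}\le5W\sqrt\kappa\,\|u\|^2,\qquad\|g_2\|_{\pi,h-1}\le9\zeta_{h-1}(\pi)\|u\|^2 .$$

*Proof.* Apply Lemma A.3 to $\rho_{h-1}$. For a Hilbert–Schmidt operator $Z$, let $f_Z(s)=\frac1A\sum_a\phi(s,a)^\top Z\phi(s,a)$, and define $TZ=Rf_Z$. Then $\|T\|_{\rm op}\le3W$.

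*Step 1: $\|T\|_{\rm HS}\le4W$.* Take orthonormal operators $Z_1,\dots,Z_k$. The vector $F(s)=(f_{Z_i}(s))_{i\le k}$ has norm at most 1 by Bessel's inequality. For $X\sim\mathcal N(0,I_k)$, the function $f^X(s)=\|F(s)\|\operatorname{sign}(X^\top F(s))$ belongs to $\mathcal F$ and satisfies $\mathbb E[X_if^X]=\sqrt{2/\pi}\,f_{Z_i}$. (In this step $\pi$ denotes the number.) By Fubini's theorem, $TZ_i=\sqrt{\pi/2}\,\mathbb E[X_iRf^X]$. The $X_i$ are orthonormal, so Bessel's inequality gives
$$\sum_i\|TZ_i\|^2\le\tfrac\pi2\,\mathbb E\|Rf^X\|^2\le16W^2 .$$

*Step 2: estimation.* Let $Y_i=\phi_i'\phi_i'^\top$, and write $\phi\otimes Y$ for the map $Z\mapsto\phi\langle Y,Z\rangle$. Define $\hat T_\lambda=(\hat\Sigma+\lambda I)^{-1}\frac1n\sum_i\phi_i\otimes Y_i$ and $\hat T=\hat T_{\lambda_*}$. Since $(\Sigma+\lambda_*I)T=\mathbb E[\phi\otimes Y]$, the right side of
$$(\hat\Sigma+\lambda_*I)(\hat T-T)=\frac1n\sum_i\phi_i\otimes(Y_i-T^*\phi_i)-\lambda_*T$$
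has mean zero. Also $\|Y_i-T^*\phi_i\|_{\rm HS}\le4W$. The conclusions of Lemma C.2 remain true with the larger regularizer $\lambda_*$, so
$$\|(\Sigma+\lambda_*I)^{1/2}(\hat T-T)\|_{\rm HS}\le4W\sqrt\kappa. \tag{3}$$
In particular $\|\hat T-T\|_{\rm HS}\le4W$, and $\|\hat T\|_{\rm HS}\le8W$.

*Step 3: comparison with $\Gamma_h$.* Expanding (1) shows that, for any orthonormal basis $(e_l)$,
$$u^\top\hat\Gamma_\lambda u=\sum_l\|\hat T_\lambda(ue_l^\top)\|^2 .$$
Hence $\hat\Gamma_\lambda\succeq0$ and $\operatorname{tr}\hat\Gamma_\lambda=\|\hat T_\lambda\|_{\rm HS}^2$. It also follows that $\hat\Gamma_{\lambda'}\preceq\hat\Gamma_\lambda\preceq(\lambda'/\lambda)^2\hat\Gamma_{\lambda'}$ for $\lambda\le\lambda'$. The grid point in $(\lambda_*/2,\lambda_*]$ therefore has trace at most $256W^2$. So the algorithm selects some $\lambda\le\lambda_*$, and $\Gamma_h\succeq\hat\Gamma_{\lambda_*}$.

Set $w=\hat T(uu^\top)$. Taking $e_1=u/\|u\|$ gives $\|w\|\le\|u\|\|u\|_{\Gamma_h}$. The bounds on $g_1$ and $g_2$ follow from (3) and from Lemma A.3 applied to $f_u/\|u\|^2$. ∎

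### A.4 Potential Analysis for the Cover

**Lemma A.5.** For each $(h,j)$, at most $N$ policies are appended to $\Pi_h$. On the good event, the last policy $\pi'$ computed for $(h,j)$ satisfies $d_h^{\pi'}(\mathcal K_{h,j}^c)\le p_j/8$, and for all $\theta$,
$$\theta^\top U_{h,j}^{-1}\theta\le2\|\theta\|^2+\frac{64ANJ}{p_j}\|\phi^\top\theta\|_{\omega_h}^2. \tag{4}$$

*Proof.* We have $0\preceq U^{1/2}\hat CU^{1/2}\preceq I$, and $(1+x)^{-1}\le1-x/2$ on $[0,1]$. Hence $(U^{-1}+\hat C)^{-1}\preceq U-\frac12U\hat CU$. The quantity $\operatorname{tr}(\Gamma_hU\hat CU)$ is an average of numbers $\|U\phi\|_{\Gamma_h}^2>\beta^2$. So each update lowers $\operatorname{tr}(\Gamma_hU)\in[0,256W^2]$ by more than $\beta^2/2$. This proves the first claim for every outcome of the data.

In one test, let $P'=d_h^{\pi'}(\mathcal K^c)$. By the multiplicative Chernoff bound, except with probability $e^{-np_j/96}\le e^{-\iota}$, stopping implies $P'\le p_j/8$ and appending implies $P'\ge p_j/32$.

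Condition on which sampled states lie outside $\mathcal K$. If the policy is appended, $\hat C$ averages at least $32\iota N^2$ i.i.d. terms with a common mean $C$. By Lemma C.1, $\|\hat C-C\|_{\rm HS}\le1/N$ except with probability $2e^{-\iota}$.

Index the policies appended for $(h,j)$ by $i$. Then $U_{h,j}^{-1}\preceq2I+\sum_iC_i$. In $\omega_h$, each of these policies has weight at least $1/(2NJ)$, and the violating action has probability $1/A$. Thus $\mathbb E_{\omega_h}\phi\phi^\top\succeq\frac{p_j}{64ANJ}\sum_iC_i$, which gives (4). ∎

### A.5 The Truncated Comparator

From now on assume the good event and fix a policy $\pi$. Write $\zeta_h=\zeta_h(\pi)$ and $\xi_h=\varepsilon_0+\sqrt A\zeta_h$.

Call nonnegative state measures $m_0,\dots,m_h$ *admissible* if:

1. $m_0=\delta_{s_{\rm init}}$, and $m_{k+1}\le(m_k\circ\pi)P$ for $k<h$.
2. For $k\le h$, we have $m_k\le t_J\nu_k$ and $|(m_k-t_j\nu_k)_+|\le p_j$ for every integer $j\le J$.

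The first condition implies $m_k\le d_k^\pi$. So the mass bound in the second is automatic for $j\le0$.

The density $\varphi=dm_k/d\nu_k$ satisfies
$$\mathbb E_{\nu_k}\varphi^2=2\int_0^{t_J}\mathbb E_{\nu_k}(\varphi-t)_+\,dt\le2t_0+2\sum_{j=0}^{J-1}t_{j+1}p_j\le\chi .$$
By Cauchy–Schwarz, for any functions $g_1,g_2$,
$$\int\max_a|g_1+g_2|\,dm_k\le\sqrt{A\chi}\,\|g_1\|_{\rho_k}+\sqrt A\,\|g_2\|_{\pi,k}. \tag{5}$$

**Lemma A.6 (Policy Search).** Let $m_0,\dots,m_h$ be admissible. Let $V_k,Q_k$ be the value functions of a policy $\pi'$ for nonnegative rewards $r_0,\dots,r_h$ and discount $\gamma'\in[0,1]$. If each $\pi_k'$ is greedy for $Q_k+g^{(k)}$, then
$$V_0(s_{\rm init})\ge\sum_{k\le h}\gamma'^k\Big(\int r_k\,d(m_k\circ\pi)-2\int\max_a|g^{(k)}|\,dm_k\Big).$$
In particular, for $1\le h\le L-2$ and $1\le j\le J$,
$$m_h(\mathcal K_{h,j}^c)\le p_j/8+2\sum_{k<h}\xi_k. \tag{6}$$

*Proof.* Greediness gives $V_k(s)\ge Q_k(s,a)-2\max_{a'}|g^{(k)}(s,a')|$ for all $a$. Integrate against $m_k\circ\pi$. Since $V_{k+1}\ge0$ and $(m_k\circ\pi)P\ge m_{k+1}$, the resulting inequalities telescope.

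For (6), take the last policy returned by Search, with $\gamma'=1$ and the single reward $\mathbf 1_{\mathcal K_{h,j}^c}$ at step $h$. Then $g^{(h)}=0$, and $g^{(k)}=\phi^\top\hat\theta_k-PV_{k+1}$ for $k<h$. Lemma A.1, Definition 4.1 and (5) give $\int\max_a|g^{(k)}|\,dm_k\le\xi_k$. Lemma A.5 gives $V_0(s_{\rm init})\le p_j/8$. ∎

The next lemma is the main step. Define
$$\Xi_h=\frac{B\varepsilon_0}\eta+\frac{27B^4\zeta_{h-1}^2}{\eta^3},\qquad\alpha_h=2\sum_{k\le h}\xi_k+2W\Xi_h .$$

**Lemma A.7 (Contraction).** Let $1\le h\le L-2$ and let $m_0,\dots,m_h$ be admissible. Then, for $1\le j\le J$,
$$\big|\big((m_h\circ\pi)P-t_j\nu_{h+1}\big)_+\big|\le p_j/2+\alpha_h .$$

*Proof.* Write $p=p_{j-1}=Bp_j$, $t=t_{j-1}$, $U=U_{h,j}$ and $\mathcal K=\mathcal K_{h,j}$. Define
$$q_0=(m_{h-1}-t_{j-2}\nu_{h-1})_+\circ\pi,\qquad q_1=(m_h-t\nu_h)_+,\qquad q=(\mathbf 1_{\mathcal K}\,q_1)\circ\pi .$$
By admissibility, $|q_0|\le Bp$ and $|q|\le|q_1|\le p$. For $k\le h$ we have $\nu_k\circ\pi\le A\rho_k\le2A\omega_k$, and so
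$$(\nu_k\circ\pi)P\le2A\nu_{k+1}. \tag{7}$$
Thus $m_h\le2At_{j-2}\nu_h+q_0P$. Since $2At_{j-2}\le t$, this gives $q_1\le q_0P$.

*Step 1: the mean feature of $q$.* Put $v=\int\phi\,dq$, $u=Uv$ and $z=\|v\|_U$. Since $0\preceq U\preceq I$, we have $\|u\|\le z\le p$. Since $q$ is supported on states in $\mathcal K$, we have $\|u\|_{\Gamma_h}\le\beta p$. By Cauchy–Schwarz and $q_1\le q_0P$,
$$z^4=\Big(\int u^\top\phi\,dq\Big)^2\le Ap\int f_u\,dq_1\le Ap\int Pf_u\,dq_0 .$$
Insert the decomposition of Lemma A.4 and bound its three terms:

- The term $\phi^\top w$ integrates to at most $Bp\cdot z\beta p$.
- The term $g_1$ integrates to at most $\varepsilon_0z^2$, by (5).
- The term $g_2$ integrates to at most $9\sqrt{ABp}\,\zeta_{h-1}z^2$, by Cauchy–Schwarz and $q_0\le A\,d_{h-1}^\pi\circ\mathrm{Unif}$.

Therefore
$$z^4\le AB\beta p^3z+Ap\varepsilon_0z^2+9A^{3/2}B^{1/2}p^{3/2}\zeta_{h-1}z^2 .$$
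One of the three summands is at least $z^4/3$. Using $B=3A$, the three cases give
$$z^3\le(\eta p)^3,\qquad z^2\le(\eta p)\,\frac{B\varepsilon_0}\eta,\qquad\text{or}\qquad z^4\le(\eta p)^3\,\frac{27B^4\zeta_{h-1}^2}{\eta^3}.$$
In each case $z\le\eta p+\Xi_h$.

*Step 2: the next-state measure of $q$.* Fix a measurable set $E$ of states. Choose $\theta\in\Theta(\omega_h,\mathbf 1_E)$ with $\|\phi^\top\theta-P\mathbf 1_E\|_{\pi,h}\le\zeta_h$. By (5), $(qP)(E)\le v^\top\theta+\sqrt A\zeta_h$. Projection does not increase norms, so
$$\|\phi^\top\theta\|_{\omega_h}^2\le\|P\mathbf 1_E\|_{\omega_h}^2\le\nu_{h+1}(E).$$
By (4), the bound $z\le p$ and the AM–GM inequality,
$$v^\top\theta\le z\|\theta\|_{U^{-1}}\le\sqrt2\,Wz+p\sqrt{\frac{64ANJ\,\nu_{h+1}(E)}{p_j}}\le\sqrt2\,Wz+At\,\nu_{h+1}(E)+\frac{16NJB^2p_j}{t}.$$
The last term is at most $p_j/8$ because $t\ge t_0$. Also $\sqrt2\,W\eta p\le p_j/4$. Hence
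$$(qP)(E)\le At\,\nu_{h+1}(E)+3p_j/8+2W\Xi_h+\sqrt A\zeta_h. \tag{8}$$

*Step 3: conclusion.* We have $m_h\le t\nu_h+\mathbf 1_{\mathcal K}q_1+\mathbf 1_{\mathcal K^c}m_h$. Applying (7), (8) and (6) to these three parts gives
$$((m_h\circ\pi)P)(E)\le3At\,\nu_{h+1}(E)+p_j/2+\alpha_h .$$
Since $3At=t_j$, taking the supremum over $E$ proves the lemma. ∎

**Lemma A.8 (Truncation).** There are admissible $m_0,\dots,m_{L-1}$ with $|d_h^\pi-m_h|\le\sum_{1\le k<h}(2\alpha_k+p_J)$.

*Proof.* Take $m_0=\nu_0$ and $m_1=d_1^\pi\le A\nu_1$, which are admissible. Given $m_0,\dots,m_h$, let $j^*$ be the least $j\in\{1,\dots,J\}$ with $p_j<2\alpha_h$, or $j^*=J$ if there is none. Define
$$m_{h+1}=\min\{(m_h\circ\pi)P,\ t_{j^*}\nu_{h+1}\}.$$
For $1\le j<j^*$, Lemma A.7 bounds the mass above $t_j\nu_{h+1}$ by $p_j/2+\alpha_h\le p_j$. For $j\ge j^*$ that mass is zero. So the sequence remains admissible.

The mass removed is at most $p_{j^*}/2+\alpha_h\le2\alpha_h+p_J$. Transitions preserve mass, so these losses add. ∎

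### A.6 Proof of Theorem 4.2

**Suboptimality.** Fix a step $h$ of Algorithm 2. Let $H\bar f$ and $H\hat f$ be the values of $\hat\pi$ over steps $h+1,\dots,L-1$ for the rewards $\bar r$ and $\hat r_h$, respectively. Both $\bar f$ and $\hat f$ lie in $\mathcal F$.

The action value $Q_h$ of $\hat\pi$ for the true reward, truncated at $L$, equals $\bar r+\gamma HP\bar f$ plus a constant. So $\hat\pi_h$ is greedy for $Q_h+g^{(h)}$, where
$$g^{(h)}=\hat r_h-\bar r+\gamma H(\phi^\top\hat\theta_h-P\bar f).$$

Lemma A.2 gives $\sum_{k=h}^{L-1}\mathbb E(\hat r_h-\bar r)^2(x_k)\le L\varepsilon_r^2$ along the episodes of this step. By Jensen's inequality and Cauchy–Schwarz, both $\|\hat r_h-\bar r\|_{\rho_h}$ and $H\|P\hat f-P\bar f\|_{\rho_h}$ are at most $L\varepsilon_r$.

Choose $\theta\in\Theta(\rho_h,\bar f)$ with transfer error at most $\zeta_h$. Lemma A.1 for the target $\hat f$, together with nonexpansiveness of the projection, gives
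$$\|\phi^\top(\hat\theta_h-\theta)\|_{\rho_h}\le4W\sqrt\kappa+L\varepsilon_r/H.$$
For the measures of Lemma A.8, inequality (5) now gives
$$\int\max_a|g^{(h)}|\,dm_h\le2L\sqrt{A\chi}\,\varepsilon_r+H\xi_h .$$
Apply Lemma A.6 with the true reward, and then Lemma A.8:
$$V^\pi-V^{\hat\pi}\le H\gamma^L+H\sum_{k\ge1}\gamma^k(2\alpha_k+p_J)+4HL\sqrt{A\chi}\,\varepsilon_r+2H\sum_{h\ge0}\gamma^h\xi_h .$$

Let $\bar\zeta^2=(1-\gamma)\sum_h\gamma^h\zeta_h^2=\varepsilon_{\rm bias}(\pi)/H^4$. Then $\sum_h\gamma^h\xi_h\le H(\varepsilon_0+\sqrt A\bar\zeta)$, and
$$\sum_{k\ge1}\gamma^k\alpha_k\le2H^2(\varepsilon_0+\sqrt A\bar\zeta)+2WH\Big(\frac{B\varepsilon_0}\eta+\frac{27B^4\bar\zeta^2}{\eta^3}\Big).$$
Substituting $\eta=1/(6BW)$ yields
$$V^\pi-V^{\hat\pi}\le H\gamma^L+H^2p_J+4HL\sqrt{A\chi}\,\varepsilon_r+30B^2W^2H^3\varepsilon_0+6H^3\sqrt A\,\bar\zeta+cA^7W^4H^2\bar\zeta^2 .$$
Each of the first four terms is at most $\varepsilon/4$. The last two are the stated bias terms.

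**Complexity.** Episodes have length at most $L$. The algorithm therefore uses $O(JNL^3n+L^2M)$ samples and $LM$ queries. The parameters satisfy
$$N=O(A^{10}W^8),\qquad\chi=\tilde O(A^{13}W^8),\qquad p_J^{-1}=O(AH^2/\varepsilon),$$
$$\kappa^{-1}=\tilde O(A^{18}W^{14}H^6\varepsilon^{-2}),\qquad\varepsilon_r^{-2}=\tilde O(A^{14}W^8H^4\varepsilon^{-2}).$$
Substitution gives both bounds with $C_{A,W}=A^{46}W^{36}$. ∎

## Appendix B. Proof of Theorem 4.4

**Instances.** Let $\Delta=32\varepsilon\le1/4$ and $k=\min\{\lfloor(d-4)/A\rfloor,\lfloor\Delta^{-2}\rfloor\}$. The states are $s_{\rm init}$, contexts $1,\dots,k$, a state $g$, and an absorbing state $\bot$. The initial state leads to a uniform context, and $g$ leads to $\bot$.

With orthonormal vectors, give $s_{\rm init},g,\bot$ the features $e_1,e_2,e_3$, and let $\phi(i,a)=(e_4+e_{i,a})/\sqrt2$. Draw hidden actions $a_1,\dots,a_k$ independently and uniformly. We use two families, in which all unspecified rewards are zero.

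- *Query family.* We set $r(i,a)=\Delta\mathbf 1\{a=a_i\}$, and every context leads to $\bot$.
- *Sample family.* We set $r(g,\cdot)=1$. The pair $(i,a)$ leads to $g$ with probability $\frac12+\Delta\mathbf 1\{a=a_i\}$, and otherwise to $\bot$.

In both families $\|\mu^*\|^2\le2$. Every $Pf$ with $f\in\mathcal F$ is linear with squared norm at most $5+8k\Delta^2\le13$. So $\varepsilon_{\rm bias}=0$ for $W=4$.

Let $S=\frac1k\sum_i\hat\pi(a_i\mid i)$. The suboptimality is at least $\Delta(1-S)/4$, so success implies $S\ge7/8$. Hence $\mathbb ES\ge49/64>3/4$.

**Information bound.** In the query family, a *look* at $(i,a)$ is a query containing that pair. In the sample family, it is a transition from that pair. No other observation depends on $a_i$. A trajectory contains at most one context, so a budget of $T$ queries, or of $T$ samples respectively, allows at most $2T$ looks.

Fix $i$ and the other hidden actions. Stop the learner, with an arbitrary output, just before its number of looks at context $i$ would exceed $b=16T/k$. For this stopped learner, compare the instance $a_i=a$ with the null instance in which context $i$ has no special action.

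One look at $(i,a)$ contributes KL divergence at most $\Delta^2/8$ in the query family. It contributes $-\frac12\log(1-4\Delta^2)\le4\Delta^2$ in the sample family. By the chain rule, Pinsker's inequality and Jensen's inequality over $a$, the stopped learner satisfies
$$\mathbb E\,\hat\pi(a_i\mid i)\le\frac1A+\sqrt{\frac{2\Delta^2b}{A}} .$$

In any run of the original learner, at most $k/8$ contexts receive more than $b$ looks. Averaging over $i$ gives
$$\frac34<\mathbb ES\le\frac12+\frac18+\sqrt{\frac{2\Delta^2b}A}.$$
Hence $T\ge kA/(2048\Delta^2)=\Omega(\min\{d\varepsilon^{-2},A\varepsilon^{-4}\})$. ∎

## Appendix C. Technical Tools

**Lemma C.1 (Bernstein inequality in Hilbert space; Pinelis, 1994).** Let $X_1,\dots,X_n$ be i.i.d. in a separable Hilbert space, with $\|X_i\|\le a$ and $\mathbb E\|X_i\|^2\le v$. With probability at least $1-2e^{-\iota}$,
$$\Big\|\frac1n\sum_iX_i-\mathbb EX_1\Big\|\le\frac{2a\iota}n+\sqrt{\frac{2v\iota}n}.$$

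**Lemma C.2.** Let $(\phi_i,\psi_i)_{i\le n}$ be i.i.d. pairs of Hilbert-space vectors of norm at most 1, with $\phi_i$ in the feature space. Let $\Lambda=\mathbb E\phi\phi^\top+\kappa I$ and $n\ge32\iota D/\kappa$. With probability at least $1-4e^{-\iota}$,
$$\hat\Sigma+\kappa I\succeq\tfrac12\Lambda,\qquad\Big\|\Lambda^{-1/2}\Big(\frac1n\sum_i\phi_i\otimes\psi_i-\mathbb E[\phi\otimes\psi]\Big)\Big\|_{\rm HS}\le\frac{\sqrt\kappa}2 .$$

*Proof.* The vector $y=\Lambda^{-1/2}\phi$ satisfies $\|y\|^2\le1/\kappa$ and $\mathbb E\|y\|^2\le D$. Apply Lemma C.1 to $yy^\top$ with $(a,v)=(1/\kappa,D/\kappa)$, and to $y\otimes\psi$ with $(a,v)=(\kappa^{-1/2},D)$. Since $D\ge1$, the two deviations are at most $5/16$ and $5\sqrt\kappa/16$. ∎

**Lemma C.3 (Shalev-Shwartz and Ben-David, 2014, Theorem 26.12).** Consider linear predictors of norm at most $W$ on inputs of norm at most $R$. Suppose the loss is 1-Lipschitz in the prediction and bounded in absolute value by $a$. With probability at least $1-\delta'$ over $M$ i.i.d. examples, the risk of every such predictor exceeds its empirical risk by at most $2WR/\sqrt M+a\sqrt{2\log(2/\delta')/M}$.
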